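# HOW MANY SELF-INTERFERENCE PATTERNS DETERMINE EVERY REAL IMAGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real image $u$ is observed through $|\mathscr Fu|$ and, for each shift $s$ in a fixed set, through $|\mathscr F(u+D^su)|$ and $|\mathscr F(u-\mathrm iD^su)|$. Here $D^s$ is a modulation and $\mathscr F$ is the discrete Fourier transform without oversampling. A theorem of Chang, Lou, Ng and Zeng states that the single shift $(1/2,1/2)$ determines any non-negative image with coprime side lengths and non-vanishing transforms. We construct counterexamples for all side lengths at least 12. We then find how many shifts, integer or not, are needed to determine every real image up to sign. For $n_1\times n_2$ images with $n_1\le n_2$, the answer is $\lfloor n_1/2\rfloor$ or $\lfloor n_1/2\rfloor+1$. For cubes of side $n$ in a fixed dimension $d$, it has order $n^{\lfloor d/2\rfloor}$, whereas at least $(n^d-1)/2$ integer shifts would be needed. In dimensions two and three, the order remains $n$ for images with values in $(0,1)$.

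**Key words.** Phase Retrieval; Structured Illumination; Non-integer Shifts; Uniqueness; Polynomials with Positive Coefficients

**AMS subject classifications.** 42A05, 30C15, 78A46, 94A12

## 1. Introduction.

A far-field detector records the modulus of a Fourier transform and loses its phase. Recovering the object is the phase retrieval problem of crystallography and coherent imaging [16]. One way to supply the missing information is to let the object interfere with a modulated copy of itself. We consider real images $u$ on $\Omega=\prod_{a=1}^d\{0,\dots,n_a-1\}$, with $N=n_1\cdots n_d$ pixels, and denote transforms by capital letters:

$$U(\xi)=\sum_{t\in\Omega}u(t)\exp\Big(-2\pi\mathrm i\sum_a\xi_at_a/n_a\Big),\qquad \xi\in\mathbb R^d .$$

The discrete Fourier transform (DFT) $\mathscr Fu$ is the restriction of $N^{-1/2}U$ to integer points. For a *shift* $s\in\mathbb R^d$, let $(D^su)(t)=\exp(2\pi\mathrm i\sum_as_at_a/n_a)u(t)$. A finite set $\Sigma$ of shifts gives the $2|\Sigma|+1$ patterns

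$$M_\Sigma(u)=\big(|\mathscr Fu|,\ |\mathscr F(u+D^su)|,\ |\mathscr F(u-\mathrm iD^su)|\ :\ s\in\Sigma\big).\tag{1.1}$$

Candès, Eldar, Strohmer and Voroninski [5] introduced (1.1) with integer shifts, and proved uniqueness under coprimality conditions when the DFT does not vanish. Chang, Lou, Ng and Zeng [6] proposed non-integer shifts. They obtained much better numerical reconstructions with $s=(1/2,1/2)$, and stated a uniqueness theorem for this choice.

Related results are known in one dimension. Pohl, Yang and Boche [15] used structured modulations for continuous signals. Beinert [3] studied self-interference data known at all frequencies, and Jaming and Rathmair [8] gave a discrete uniqueness result with oversampled data. Bandeira, Chen and Mixon [2] determined every signal of length $n$ with $O(\log n)$ masks of a more general kind. Since $2N-1$ generic magnitudes determine every real vector up to sign [1], one might expect a few well-chosen non-integer shifts in (1.1) to do the same.

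In this paper we show that this expectation is correct only for $d=1$. We first disprove the two-dimensional uniqueness theorem of [6]. We then show that determining all real images of side $n$ takes on the order of $n^{\lfloor d/2\rfloor}$ shifts, and for $d=2$ we find the number to within one. Thus planar images need on the order of $N^{3/2}$ measurements of the form (1.1), and volumes need on the order of $N^{4/3}$. In these two dimensions, the box constraint used in [6] does not change the order. All our lower bounds concern worst-case images and interference patterns sampled on the DFT grid. They do not conflict with the experiments in [6].

Section 2 states the results. Section 3 constructs sets of shifts that determine every image, and Section 4 proves the matching lower bounds. Section 5 gives small examples, and Section 6 concludes. The counterexample to [6] is constructed in the Appendix.

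## 2. Theoretical analysis.

The transform of $D^su$ is $U(\cdot-s)$. For real $u$ we also have $U(-\xi)=\overline{U(\xi)}$. Hence $M_\Sigma(u)$ is equivalent to the numbers

$$|U(k)|,\qquad |U(k)+U(k\pm s)|,\qquad |U(k)\pm\mathrm iU(k\pm s)|,\qquad k\in\mathbb Z^d,\ s\in\Sigma,\tag{2.1}$$

with matching signs in the last expression. Expanding the squares gives the usual polarization rule. If $M_\Sigma(u)=M_\Sigma(v)$ and $\xi=k\pm s$ with $k\in\mathbb Z^d$, $s\in\Sigma$, then

$$|U(\xi)|=|V(\xi)|\quad\Longrightarrow\quad U(k)\overline{U(\xi)}=V(k)\overline{V(\xi)}.\tag{2.2}$$

For integer shifts the premise is part of the data. This leads to the following result.

THEOREM 2.1 ([5, Theorem 3.3]). *Let $d=2$ and $s\in\mathbb Z^2$, with $\gcd(s_1,n_1)=\gcd(s_2,n_2)=\gcd(n_1,n_2)=1$. Then $M_{\{s\}}$ determines every complex image with non-vanishing DFT up to a global phase.*

The corresponding statement for the half-integer shift reads as follows.

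CLAIM 2.2 ([6, Theorem 2.2]). *Let $s=(1/2,1/2)$ and $\gcd(n_1,n_2)=1$. If $u\ge0$ and the DFTs of $u$ and $D^su$ have no zero entry, then $M_{\{s\}}(u)$ determines $u$.*

The argument in [6] recovers a number $b$ from $a$, $|a+b|$ and $|a-\mathrm ib|$. These data place $b$ on two circles, which in general meet twice. For $a=1$, the values $b=\mathrm i$ and $b=-2-\mathrm i$ give the same data. Our first result shows that such local ambiguities can be assembled into two genuine images.

THEOREM 2.3. *Let $d=2$, $n_1,n_2\ge12$ and $s=(1/2,1/2)$. There are distinct images $u,v:\Omega\to(0,1)$ with $M_{\{s\}}(u)=M_{\{s\}}(v)$ such that the DFTs of $u$, $v$, $D^su$ and $D^sv$ have no zero entry. In particular, Claim 2.2 is false.*

The proof is in the Appendix. The two DFTs agree inside a rectangle of frequencies and have opposite signs outside it. The two-circle ambiguity hides the change of sign along the boundary.

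We next ask what it takes to determine all images. Let $L(\Omega)$ be the least size of a set $\Sigma\subset\mathbb R^d$ such that $M_\Sigma(u)=M_\Sigma(v)$ implies $v=\pm u$ for all real $u,v$. Let $L_+(\Omega)\le L(\Omega)$ be the corresponding number when both images take values in $(0,1)$.

THEOREM 2.4. *(a) If $d=2$ and $n_1\le n_2$, then*

$$\lfloor n_1/2\rfloor\le L(\Omega)\le\lfloor n_1/2\rfloor+1 .$$

*The upper bound is an equality when $n_1$ is odd and $n_1<n_2$.*

*(b) If $n_1=\dots=n_d=n$, then*

$$\big\lfloor\tfrac12n^{\lfloor d/2\rfloor}\big\rfloor\le L(\Omega)\le3^d\,n^{\lfloor d/2\rfloor}.$$

*For $d=1$, the single shift $1/2$ suffices. In both parts, the upper bounds are achieved by explicit shifts in $\frac12\mathbb Z^d$.*

THEOREM 2.5. *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, and let $\Sigma\subset\mathbb R^d$ satisfy $1\le|\Sigma|\le c\min(n_1,n_2)$. Then there are $u,v:\Omega\to(0,1)$ with $M_\Sigma(u)=M_\Sigma(v)$ such that $v$ is neither $u$ nor its reflection through the centre of $\Omega$. Consequently, $L_+(\Omega)$ has order $n$ for $n\times n$ and $n\times n\times n$ images.*

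REMARK 2.1. *Integer shifts do much worse. If $\Sigma\subset\mathbb Z^d$ and $2|\Sigma|+1<N$, choose an integer frequency $k$ that is not congruent to $0$ or to any $\pm s$. By (2.1), the images $\frac12\pm\frac14\cos(2\pi\sum_ak_at_a/n_a)$ have the same data. So at least $(N-1)/2$ integer shifts are needed.*

REMARK 2.2. *Claim 2.2 becomes true if the fourth pattern $|\mathscr FD^su|$ is recorded, since (2.2) then applies along the cycle $0,s,2s,\dots$. The lower bounds in Theorems 2.4 and 2.5 cannot be avoided in this way. Their pairs satisfy $|U|=|V|$ on all of $\mathbb R^d$, and $|\mathscr F(\alpha u+\beta D^su)|=|\mathscr F(\alpha v+\beta D^sv)|$ for all $\alpha,\beta\in\mathbb C$ and $s\in\Sigma$.*

## 3. Proposed shifts.

Let $\mathcal T_n$ be the space of functions $F(\eta)=\sum_{t=0}^{n-1}f_te^{-2\pi\mathrm i\eta t/n}$ with complex coefficients. A nonzero element has at most $n-1$ zeros per period. In particular, an element of $\mathcal T_n^{\otimes r}$ is determined by its values on $\mathbb Z^r$.

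**3.1. Recovery along a line.** The last step of the next proof is the triangular-minor argument of Cubitt, Montanaro and Winter [7], which Kech [9] also used for phase retrieval.

LEMMA 3.1. *Let $F,G\in\mathcal T_n$. Suppose that the numbers $|F(k)+F(k\pm\frac12)|$ and $|F(k)\pm\mathrm iF(k\pm\frac12)|$, $k\in\mathbb Z$, agree with those of $G$. Then $G=cF$ for some $|c|=1$.*

*Proof.* The hypothesis says that $|F(\eta)+F(\eta-\frac12)|^2$ and $|F(\eta)-\mathrm iF(\eta-\frac12)|^2$ agree with those of $G$ for all $\eta\in\frac12\mathbb Z$. These are trigonometric polynomials of degree less than $n$, known at $2n$ points per period. So they agree identically.

Put $\theta_t=\pi t/n$, $a_t=(1+e^{\mathrm i\theta_t})f_t$ and $b_t=(1+e^{\mathrm i\theta_t})g_t$. We have

$$1-\mathrm ie^{\mathrm i\theta_t}=\tfrac{1-\mathrm i}{2}\,r_t\,(1+e^{\mathrm i\theta_t}),\qquad r_t=1+\tan(\theta_t/2).$$

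Comparing coefficients, we find that the Hermitian matrix $B=aa^*-bb^*$ satisfies

$$\sum_tB_{t,t+l}=0=\sum_tr_tr_{t+l}B_{t,t+l},\qquad l\ge0 .$$

The weights $r_tr_{t+l}$ increase strictly with $t$. Therefore every nonzero diagonal of $B$ has at least three nonzero entries.

Suppose $B\ne0$, and take the largest $l$ whose diagonal is nonzero. Three nonzero entries on it are the diagonal of a triangular $3\times3$ submatrix. This contradicts $\operatorname{rank}B\le2$. Hence $b=ca$ with $|c|=1$. The lemma follows because $1+e^{\mathrm i\theta_t}\ne0$. □

**3.2. Linking the phases.** To compare phases by (2.2), we need nonzero values at both ends of a shift. For $F\in\mathcal T_n$, let $S_F=\{k\in\mathbb Z/n\mathbb Z:F(k)\neq0\}$.

LEMMA 3.2. *(a) Let $F,G\in\mathcal T_n$ be nonzero, with $|S_F|\le|S_G|$. For either choice of sign, there is $k\in S_G$ with $F(k\pm\frac12)\ne0$.*

*(b) Let $X,Y\in\mathcal T_n^{\otimes r}$ be nonzero. There are $k\in\mathbb Z^r$ and $A\subset\{1,\dots,r\}$ with*

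$$X(k-\tfrac12\mathbf 1_A)\ne0,\qquad Y(k-\tfrac12\mathbf 1_{A^c})\neq0 .$$

*Proof.* (a) Otherwise $F$ has at least $(n-|S_F|)+|S_G|\ge n$ zeros per period.

(b) Fix the last $r-1$ variables of $X$, and separately those of $Y$, so as to obtain nonzero $F,G\in\mathcal T_n$. By (a), some integer $k_1$ satisfies $F(k_1-\frac12)G(k_1)\ne0$ or $F(k_1)G(k_1-\frac12)\ne0$. Fix the first variables of $X$ and $Y$ at the corresponding values. This leaves two nonzero functions of $r-1$ variables, and induction completes the proof. □

*Proof of the upper bound in Theorem 2.4(a).* Take

$$\Sigma=\{(\sigma,\tfrac12):\sigma=0,1,\dots,\lfloor n_1/2\rfloor\},$$

and suppose $M_\Sigma(u)=M_\Sigma(v)$. The shift $(0,\frac12)$ and Lemma 3.1 give $V(r,\cdot)=c_rU(r,\cdot)$ with $|c_r|=1$ for each integer $r$.

Consider two nonzero rows $U(r,\cdot)$ and $U(r',\cdot)$. Label them so that $r-r'\equiv\sigma \pmod{n_1}$ for some $s=(\sigma,\frac12)\in\Sigma$. By Lemma 3.2(a), some integer $k$ satisfies

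$$U(r,k)\,U(r',k-\tfrac12)\ne0\qquad\text{or}\qquad U(r',k)\,U(r,k+\tfrac12)\ne0 .$$

In either case the two points differ by $\pm s$, and $|U|=|V|$ at both. Then (2.2) gives $c_r=c_{r'}$. Hence $v=cu$ with $|c|=1$. Since both images are real, $v=\pm u$. □

*Proof of the upper bound in Theorem 2.4(b).* The statement for $d=1$ is Lemma 3.1. In general, let $\Sigma$ consist of the vectors in $\{\frac12,0,1,\dots,n-1\}^d$ with at most $\lfloor d/2\rfloor$ coordinates outside $\{0,\frac12\}$. Then

$$|\Sigma|=\sum_{j\le d/2}\binom dj2^{d-j}(n-1)^j\le3^dn^{\lfloor d/2\rfloor}.$$

Suppose $M_\Sigma(u)=M_\Sigma(v)$. An *$r$-flat* is a subset of $\mathbb R^d$ obtained by fixing $d-r$ coordinates at integers. We prove by induction on $r$ that on each $r$-flat, $V$ is a unimodular constant times $U$. The case $r=1$ is Lemma 3.1, and the case $r=d$ is the theorem.

Let $r\ge2$, and identify a given $r$-flat with $\mathbb R^r$. Since $|U|=|V|$ on $\mathbb Z^r$, it suffices to show that $V/U$ is constant on the integer points where $U\ne0$. Suppose it takes two values $\alpha\ne\beta$. Let $X\in\mathcal T_n^{\otimes r}$ equal $U$ at the integer points with ratio $\alpha$, and vanish at the other integer points. Define $Y$ in the same way from $\beta$.

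We claim that

$$X(\xi)\ne0\ \text{ and }\ \xi\text{ has an integer coordinate}\quad\Longrightarrow\quad V(\xi)=\alpha U(\xi)\ne0.\tag{3.1}$$

Indeed, such a $\xi$ lies on an $(r-1)$-flat $H$ on which $X$ is not identically zero. So $H$ contains an integer point with ratio $\alpha$, and the induction hypothesis gives $V=\alpha U$ on $H$. Then $X=U$ at all integer points of $H$, and hence on all of $H$. This proves (3.1).

Take $k$ and $A$ from Lemma 3.2(b). Exchanging $\alpha$ and $\beta$ if necessary, assume $|A^c|\le r/2$. Choose $J\supset A^c$ with $1\le|J|\le r/2$. The function $X$ is not identically zero when its coordinates outside $J$ are fixed at $k_a-\frac12$. The function $Y$ is not identically zero when they are fixed at $k_a$. Choosing suitable integer coordinates in $J$ for each, we obtain points $\xi$ and $k'\in\mathbb Z^r$ with $X(\xi)\ne0$ and $Y(k')\ne0$.

The vector $k'-\xi$ is integer on $J$ and equals $\frac12$ in the other directions of the flat. So it belongs to $\Sigma$ modulo $n$. By (3.1), $V(\xi)=\alpha U(\xi)\ne0$, while $V(k')=\beta U(k')\ne0$. Now (2.2) gives $\alpha=\beta$, a contradiction. □

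## 4. Ambiguous images.

We use the standard substitution $u=x+y$, $v=x-y$, together with the fact that $|a+b|=|a-b|$ exactly when $\operatorname{Re}(a\bar b)=0$.

LEMMA 4.1. *Let $x,y$ be real images such that $\operatorname{Re}(X\overline Y)=0$ on $\mathbb R^d$ and*

$$X(k)Y(k-s)=X(k-s)Y(k)=0,\qquad k\in\mathbb Z^d,\ s\in\Sigma.\tag{4.1}$$

*Then $u=x+y$ and $v=x-y$ satisfy the identities in Remark 2.2. In particular, $M_\Sigma(u)=M_\Sigma(v)$.*

*Proof.* The first hypothesis gives $|U|=|V|$. Next expand the product of $\alpha X(k)+\beta X(k-s)$ with the conjugate of $\alpha Y(k)+\beta Y(k-s)$. Two of the four terms are purely imaginary, and the other two vanish by (4.1). □

**4.1. Real images.** Call a real image *even* or *odd* according to its symmetry under the reflection $t_a\mapsto n_a-1-t_a$ of all coordinates. Its transform is then $\exp(-\pi\mathrm i\sum_a\xi_a(n_a-1)/n_a)$ times a real or a purely imaginary function, respectively. Two facts follow. Vanishing of the transform at a given point is one real linear condition. Also, $\operatorname{Re}(X\overline Y)=0$ whenever $x$ is even and $y$ is odd. Tensor products of even and odd functions appear as well in a counterexample for Schrödinger evolutions [14].

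*Proof of the lower bounds in Theorem 2.4.* For $d=1$ there is nothing to prove. Otherwise split the coordinates into two groups, $t=(t',t'')$, whose boxes have $N'$ and $N''$ pixels. The even images on the first box form a space of dimension $\lceil N'/2\rceil$. The odd images on the second form a space of dimension $\lfloor N''/2\rfloor$. Suppose that

$$|\Sigma|<\min(\lceil N'/2\rceil,\lfloor N''/2\rfloor).$$

Then there are a nonzero even $p$ and a nonzero odd $q$ with $P(-s')=Q(-s'')=0$ for every $s\in\Sigma$. Put

$$x(t)=p(t'),\qquad y(t)=q(t'').\tag{4.2}$$

For integer $k$, the condition $X(k)\ne0$ forces $k''\equiv0$, and then $Y(k-s)=0$. Likewise $Y(k)\ne0$ forces $X(k-s)=0$. So Lemma 4.1 applies, and $x+y\ne\pm(x-y)$.

Taking $N'=n_1$ and $N''=n_2$ proves (a), including the case of equality. Taking $N'=n^{\lfloor d/2\rfloor}$ and $N''=n^{\lceil d/2\rceil}$ proves (b). □

**4.2. Positive polynomials with prescribed zeros.** To meet the box constraint we need $p>0$. This is impossible when the prescribed zeros of $P$ lie very close to the zero frequency. We shall therefore modulate $y$, which rotates these zeros, and use the following result.

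PROPOSITION 4.2. *There is an absolute constant $C_1$ such that the following holds. Let $Z$ be a set of $m\ge1$ points on the unit circle, and let $n\ge C_1m$. Then there are an $n$th root of unity $\omega\ne\pm1$ and a palindromic polynomial of degree $n-2$, with all coefficients positive, that vanishes on $\omega Z$.*

Multiples with non-negative coefficients are a classical subject; see [10]. Using one factor for each zero, in the manner of Kozma and Oravecz [11], costs a degree of order $m\log m$ for equally spaced points. The next lemma removes the logarithm. Its proof combines an Ingham-type infinite convolution with the saddle-point method. For asymptotic results on the zeros and powers of polynomials with positive coefficients, see [4, 13].

LEMMA 4.3. *Let $g$ be a real polynomial of degree $\nu\ge1$ with all zeros on the unit circle. Assume that $g(1)=1$ and that $|g|\le2$ on the circle. Then $g$ divides a polynomial of degree at most $C_0\nu$ with all coefficients positive, where $C_0$ is an absolute constant.*

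*Proof.* Below, $c$ and $C$ denote positive absolute constants. We use one published fact [12, Lemma 5.5]: a log-concave probability density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere, and is at least $1/(8\sigma)$ at its mean.

*Step 1: dyadic averages.* Write $g(z)=\sum_kg_kz^k$, put $\tau_k=k/\nu-\frac12$, and define

$$G(\zeta)=e^{-\mathrm i\zeta/2}g(e^{\mathrm i\zeta/\nu})=\sum_kg_ke^{\mathrm i\zeta\tau_k}.$$

The polynomial $g$ is palindromic, so $G$ is even. The maximum principle gives $|G(\zeta)|\le2e^{|\operatorname{Im}\zeta|/2}$. For $|\lambda|=1$ and $\varrho>0$ we have $|\varrho^{-1}-\lambda\varrho|\ge|1-\lambda|$. Taking the product over the zeros $\lambda$ of $g$ gives $G(\mathrm i\eta)\ge1$ for $\eta\ge0$.

In the upper half-plane, let $h(\zeta)=\log(8/|g(e^{\mathrm i\zeta/\nu})|)$. This function is at least $1$. It is the Poisson integral of its boundary values, which are even. Since $G(\mathrm i)\ge1$,

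$$\frac1\pi\int\frac{h(t)}{1+t^2}\,dt=h(\mathrm i)\le\log8+\tfrac12 .$$

Let $T$ range over $1,2,4,\dots$, and put $K_T=T^{-1}\int_{-T}^Th(t)\,dt$. Interchanging sum and integral gives

$$K_T\ge1,\qquad\sum_TK_T/T\le C.\tag{4.3}$$

For $\eta\ge0$ and real $\theta$, define

$$\Psi=\Psi_\eta(\theta)=\sum_{T\ge\eta}K_T\min(1,\theta^2/T^2),\qquad R_\eta(\theta)=\frac{G(\theta+\mathrm i\eta)}{G(\mathrm i\eta)},\qquad \mu_\eta=-\frac{d}{d\eta}\log G(\mathrm i\eta).$$

Then $\mu_\eta$ is real, $R_\eta(0)=1$ and $R_\eta'(0)=\mathrm i\mu_\eta$.

*Step 2: comparison with a translation.* We claim that

$$|R_\eta(\theta)-e^{\mathrm i\mu_\eta\theta}|\le e^{C\Psi}-1.\tag{4.4}$$

Suppose first that $\eta\le1$. Cauchy's estimates bound $R_\eta$ and its first two derivatives by absolute constants. So the left side is at most $C\min(1,\theta^2)\le C\Psi$.

Now let $\eta>1$, and put $r=r(t)=\sqrt{t^2+\eta^2}$. The least $T\ge\max(|t|,\eta)$ satisfies $r\ge T/2$. Hence

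$$I:=\int\frac{h(t)}{r}\min(1,\theta^2/r^2)\,dt\le8\Psi .$$

If $|\theta'|\le\eta$, then $|t-\theta'-\mathrm i\eta|\ge r/2$. Differentiating the Poisson representation therefore gives

$$|(\log G)''(\theta'+\mathrm i\eta)|\le\frac2\pi\int\frac{h(t)\,dt}{|t-\theta'-\mathrm i\eta|^3}\le C\int\frac{h(t)}{r^3}\,dt .$$

For $|\theta|\le\eta$, Taylor's formula yields $|\log R_\eta(\theta)-\mathrm i\mu_\eta\theta|\le CI$. This implies (4.4).

For $|\theta|>\eta$, we average the Poisson kernel over $\pm t$, which is allowed because $h$ is even. By convexity, the mean of the two numbers $1/((t\pm\theta)^2+\eta^2)$ is at least $1/(r^2+\theta^2)$. Thus

$$\log|R_\eta(\theta)|=h(\mathrm i\eta)-h(\theta+\mathrm i\eta)\le\frac\eta\pi\int h(t)\Big(\frac1{r^2}-\frac1{r^2+\theta^2}\Big)dt\le I .$$

In this range the first term of $\Psi$ is at least $1/4$. So the left side of (4.4) is at most $e^{8\Psi}+1\le e^{C\Psi}-1$.

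*Step 3: smoothing.* Let $A$ be a large integer. For each $T$, take $A\lceil K_T\rceil$ random variables uniform on $[-1/T,1/T]$, all independent. Let $f$ be the density of their sum, and let $w=f*f*f*f$. Both densities are continuous, even and log-concave. By (4.3), the support of $w$ is an interval $[-b,b]$ with $b\le CA$.

Let $f_\eta$ and $w_\eta$ be the probability densities proportional to $e^{-\eta t}f(t)$ and $e^{-\eta t}w(t)$. This tilting commutes with convolution. So if $\varphi_\eta$ is the characteristic function of $f_\eta$, then that of $w_\eta$ is $\varphi_\eta^4$.

When $T\ge\eta$, the tilted uniform density on $[-1/T,1/T]$ is at least $e^{-2}$ times the untilted one. The modulus of its characteristic function is therefore at most

$$1-e^{-2}\Big(1-\Big|\frac{\sin(\theta/T)}{\theta/T}\Big|\Big)\le e^{-c\min(1,\theta^2/T^2)}.$$

It follows that $|\varphi_\eta(\theta)|\le e^{-cA\Psi}$.

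Put $\psi(t)=\sum_kg_kw(t-\tau_k)$ and $\gamma_\eta=G(\mathrm i\eta)\int e^{-\eta t}w(t)\,dt>0$. Fourier inversion gives

$$\gamma_\eta^{-1}e^{-\eta t}\psi(t)-w_\eta(t-\mu_\eta)=\frac1{2\pi}\int\big(R_\eta(\theta)-e^{\mathrm i\mu_\eta\theta}\big)\varphi_\eta(\theta)^4e^{-\mathrm i\theta t}\,d\theta .$$

For large $A$, (4.4) implies

$$|R_\eta(\theta)-e^{\mathrm i\mu_\eta\theta}|\,|\varphi_\eta(\theta)|^2\le C\Psi e^{-cA\Psi}\le C/(cA).$$

We apply Plancherel's theorem to the two remaining factors of $\varphi_\eta$. This gives, for all $t$ and all $\eta\ge0$,

$$\big|\gamma_\eta^{-1}e^{-\eta t}\psi(t)-w_\eta(t-\mu_\eta)\big|\le\frac CA\|f_\eta\|_2^2.\tag{4.5}$$

*Step 4: positivity.* Let $\sigma$ be the standard deviation of $f_\eta$, so that $w_\eta$ has standard deviation $2\sigma$. Let $\bar t_\eta$ be the mean of $w_\eta$. By log-concavity, $\|f_\eta\|_2^2\le1/\sigma$ and $w_\eta(\bar t_\eta)\ge1/(16\sigma)$. Fix $A$ to be a sufficiently large absolute constant. Then (4.5) gives $\psi(\bar t_\eta+\mu_\eta)>0$ for every $\eta\ge0$.

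The point $\bar t_\eta+\mu_\eta$ depends continuously on $\eta$ and equals $0$ at $\eta=0$. As $\eta\to\infty$, we have $\bar t_\eta\to-b$ and $\mu_\eta\to-\frac12$. Since $\psi$ is even, it is positive on $(-b-\frac12,b+\frac12)$. It vanishes elsewhere. Finally,

$$g(z)\sum_{k\in\mathbb Z}w(k/\nu)z^k=\sum_{l\in\mathbb Z}\psi(l/\nu-\tfrac12)z^l .$$

Up to a power of $z$, the right side is a polynomial of degree at most $(2b+1)\nu$ with all coefficients positive. □

*Proof of Proposition 4.2.* Consider the polynomials of degree less than $4m$ that vanish on $Z$. They form a space of dimension $3m$. Take a basis $\{\phi_j\}$ that is orthonormal for the $\ell^2$ norm of the coefficients, and put $\Lambda=\sum_j|\phi_j|^2$. Then $\Lambda(z)$ is the largest value of $|\phi(z)|^2$ over unit vectors $\phi$ in the space.

On the unit circle, $\Lambda\le4m$ by the Cauchy–Schwarz inequality. The mean of $\Lambda$ over the $n$th roots of unity is $3m$. So $\Lambda\ge2m$ at half or more of these roots, and we may choose one of them, $\bar\omega$, different from $\pm1$. Let $\phi$ be extremal at $\bar\omega$, and put $g_1(z)=\phi(\bar\omega z)/\phi(\bar\omega)$. Then $g_1(1)=1$, $|g_1|^2\le2$ on the circle, and $g_1$ vanishes on $\omega Z$.

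We next move all zeros of $g_1$ to the circle. A zero $\lambda$ contributes the factor

$$\frac{z-\lambda}{1-\lambda}=(z-1)\Big(\frac1{1-\lambda}-\frac1{1-z}\Big).$$

The map $z\mapsto1/(1-z)$ sends the circle to the line $\operatorname{Re}=\frac12$. Replace $1/(1-\lambda)$ by its orthogonal projection on this line. This moves $\lambda$ to the circle, and leaves it fixed if it was already there. It preserves the value at $1$ and does not increase the modulus of the factor on the circle.

Multiply the resulting polynomial by the one with conjugate coefficients. The product satisfies the hypotheses of Lemma 4.3, has degree at most $8m$, and vanishes on $\omega Z$. The lemma gives a multiple with positive coefficients and degree at most $8C_0m\le n-2$. Multiply it by a power of $1+z$ to reach degree $n-2$, and add the reversed polynomial. Reversing a real polynomial preserves its zeros on the circle, so the sum has the required properties. □

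**4.3. Images with a box constraint.** We now identify an image with the polynomial $\sum_tu(t)z^t$, so that $U(\xi)$ is its value at $z_a=e^{-2\pi\mathrm i\xi_a/n_a}$.

*Proof of Theorem 2.5.* Let $c$ be small enough. Apply Proposition 4.2 with $n=n_1$ and $Z=\{e^{\pm2\pi\mathrm is_1/n_1}:s\in\Sigma\}$. The resulting polynomial $p$ is real and $Z$ is closed under conjugation, so $p$ vanishes on $\omega Z\cup\bar\omega Z$. As in Section 4.1, choose a nonzero even $q$ of length $n_2$ with $Q(-s_2)=0$ for all $s\in\Sigma$. Put $e_a=1+z_a+\dots+z_a^{n_a-1}$ and

$$x_0=p(z_1)\prod_{a\ge2}e_a,\qquad y_0=\frac{z_1^{n_1}-1}{(z_1-\omega)(z_1-\bar\omega)}\,q(z_2)\prod_{a\ge3}e_a .$$

On the box with sides $n_1-1,n_2,\dots,n_d$, the image $x_0$ is even and positive, and $y_0$ is odd and nonzero. Let $x=(2+z_1)x_0$ and $y=\delta(2+z_1)y_0$ with $\delta>0$. Then $x>0$ on $\Omega$, and $\operatorname{Re}(X\overline Y)=0$ everywhere.

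Let $k$ be an integer point. If $X(k)\ne0$, then $k_2\equiv0$, and so $Y(k-s)=0$. If $Y(k)\ne0$, then $e^{-2\pi\mathrm ik_1/n_1}\in\{\omega,\bar\omega\}$, and so $X(k-s)=0$. Hence Lemma 4.1 applies.

For small $\delta$ the images $x\pm y$ are positive, and a common rescaling puts their values in $(0,1)$. They are distinct. The reflection of $x+y$ is $(1+2z_1)(x_0-\delta y_0)$, which differs from $x-y=(2+z_1)(x_0-\delta y_0)$. The matching upper bound on $L_+$ for $d=2,3$ is Theorem 2.4(b). □

## 5. Examples.

The following cases can be checked by hand. Take $s=(1/2,1/2)$ and a $3\times4$ grid. In (4.2) we may use

$$p=(1,-1,1),\qquad q=(1,\,-1-\sqrt2,\,1+\sqrt2,\,-1).$$

The images $p(t_1)\pm q(t_2)$ have the same three patterns. Their discrete gradients differ only in the sign of one component, so they also have the same total variation. By Theorem 2.4(a), the two shifts $(0,\frac12)$ and $(1,\frac12)$ form a smallest set that determines all real images of this size.

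On a $4\times3$ grid, take $p=(1,1+\sqrt2,1+\sqrt2,1)$ and $q=(1,-1,1)$. The images $\frac16\big(2p(t_1)\pm(-1)^{t_1}q(t_2)\big)$ have values in $(0,1)$, and Lemma 4.1 shows that they have the same data for $s=(1/2,1/2)$. Both of these pairs have zeros in their DFTs, unlike the pair in Theorem 2.3.

For the $512\times512$ format used in [6], determining every real image takes 256 or 257 shifts. With integer shifts it takes at least 131072.

## 6. Conclusion.

In one dimension, the half-integer shift of [6] determines every real signal up to sign, with no further hypothesis. In two dimensions it can fail even for positive images with non-vanishing transforms. To determine all real images of side $n$ from data of the form (1.1), on the order of $n^{\lfloor d/2\rfloor}$ shifts are necessary and sufficient. For $d=2,3$ the same order holds under a box constraint.

Two questions remain open. The first is which of the two values in Theorem 2.4(a) is correct when $n_1$ is even or $n_1=n_2$. The second is whether $L_+$ has order $n^{\lfloor d/2\rfloor}$ for $d\ge4$, where Theorem 2.5 gives only a lower bound of order $n$.

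## Appendix: Proof of Theorem 2.3.

The data involve only the set $\Gamma=\mathbb Z^2\cup(\mathbb Z^2+s)$, taken modulo $(n_1,n_2)$. Write $|\xi_a|$ for the distance from $\xi_a$ to $n_a\mathbb Z$. Choose $\ell_a\in\mathbb Z+\frac12$ with $n_a-2\ell_a\in\{3,4\}$, and put

$$\rho(\xi)=\max_{a=1,2}\,(|\xi_a|-\ell_a).$$

The function $\rho$ takes values in $\mathbb Z+\frac12$ on $\mathbb Z^2$, and in $\mathbb Z$ on $\mathbb Z^2+s$. It changes by $\pm\frac12$ under a step $\pm s$. If $\rho(j)=0$, then at least one of $\rho(j\pm s)$ is positive. Let

$$\mathcal B=\{j\in\Gamma:\ \rho(j)=0,\ \rho(j-s)<0\}.$$

Every $j\in\mathcal B$ satisfies $-\ell_a<j_a\le\ell_a$ for $a=1,2$, and $\rho(j+s)=\frac12$.

*Step 1: the common part.* For $a=1,2$, let $f_a$ and $g_a$ be monic polynomials of degree $n_a-1$ whose zeros are the points $e^{-2\pi\mathrm i\eta/n_a}$, $\eta\in\frac12\mathbb Z$, with

$$|\eta|\ge\ell_a-\tfrac12\quad\text{for }f_a,\qquad\qquad|\eta|\ge\ell_a\ \text{ or }\ |\eta|=\ell_a-1\quad\text{for }g_a .$$

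Each list contains $2(n_a-2\ell_a)+3\le11\le n_a-1$ points, one of which is $-1$. We take the other zeros to be simple and give $-1$ the remaining multiplicity. Both polynomials are real and palindromic. The zeros of $f_a$ lie in the open left half-plane, because $\ell_a-\frac12>n_a/4$. So $f_a$ has positive coefficients.

Let $f=f_1(z_1)f_2(z_2)$ and $g=g_1(z_1)g_2(z_2)$, and define the real image

$$x=f+\varepsilon\,(g-D^sg-D^{-s}g).$$

On $\Gamma$, the transform $F$ vanishes exactly where $\rho\ge-\frac12$, and $G$ vanishes wherever $\rho\ge0$. If $\rho(k)=-\frac12$, then $G(k)\ne0$ and $G(k\pm s)=0$. Therefore, for $\xi\in\Gamma$,

$$X(\xi)=\begin{cases}\varepsilon G(\xi),&\rho(\xi)=-\frac12,\\ -\varepsilon\,\big(G(\xi-s)+G(\xi+s)\big),&\rho(\xi)=0,\\ 0,&\rho(\xi)>0.\end{cases}\tag{A.1}$$

Fix $\varepsilon>0$ so small that $x>0$ and that $X\ne0$ at all points of $\Gamma$ with $\rho<0$.

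*Step 2: invisible perturbations.* Let $\mathcal Y$ be the real vector space of real images $y$ such that

$$\begin{aligned}&Y(\xi)=0&&\text{for }\xi\in\Gamma\text{ with }\rho(\xi)<0,\\ &Y(j+s)=-Y(j)\ \text{ and }\ \operatorname{Re}\big((1+\mathrm i)X(j)\overline{Y(j)}\big)=0&&\text{for }j\in\mathcal B.\end{aligned}\tag{A.2}$$

We show that $M_{\{s\}}(x+y)=M_{\{s\}}(x-y)$ for every $y\in\mathcal Y$. Let $k\in\mathbb Z^2$ and $j=k-s$. Since $\rho(k)\ne0$, we have $X(k)Y(k)=0$, so the first patterns agree. It remains to show that

$$\Pi=\big(X(k)+\beta X(j)\big)\overline{\big(Y(k)+\beta Y(j)\big)}$$

has zero real part for $\beta\in\{1,-\mathrm i\}$. There are four cases.

1. If $\rho(j)<0$, then $Y(j)=Y(k)=0$.
2. If $\rho(j)\ge0$ and neither $j$ nor $-j$ lies in $\mathcal B$, then both $\rho(j\pm s)$ are positive. So $X(j)=X(k)=0$ by (A.1).
3. If $j\in\mathcal B$, then $X(k)=0$ and $Y(k)=-Y(j)$. So $\Pi=(1-\beta)X(j)\overline{Y(j)}$, which has zero real part by (A.2).
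4. If $-j\in\mathcal B$, then $\rho(k)=-\frac12$. So $Y(k)=0$, and $X(k)=-X(j)$ by (A.1). Thus $\Pi=(1-\bar\beta)X(j)\overline{Y(j)}$. This is the conjugate of the expression in case 3 at $-j$.

*Step 3: filling the zeros.* We show that for each $\xi\in\Gamma$ with $\rho(\xi)\ge0$, some $y\in\mathcal Y$ has $Y(\xi)\ne0$. By symmetry, assume that $\rho(\xi)=|\xi_1|-\ell_1$.

Call a frequency $p$ *mixed* if one of its coordinates lies in $\mathbb Z$ and the other in $\mathbb Z+\frac12$. Let $w_p=D^p\mathbf 1$ be the plane wave of frequency $p$. Its transform is $W_p(\zeta)=E_1(\zeta_1-p_1)E_2(\zeta_2-p_2)$, where $E_a$ is the transform of the all-ones vector of length $n_a$. For mixed $p$ and $\zeta\in\Gamma$, this gives

$$W_p(\zeta)\ne0\quad\Longleftrightarrow\quad\zeta_1\equiv p_1\ \text{ or }\ \zeta_2\equiv p_2.\tag{A.3}$$

Call a coordinate $\zeta_a$ *outer* if $|\zeta_a|\ge\ell_a+1$. The values $\ell_a+1$, $\ell_a+\frac32$ and $\ell_a+2$ are outer. No point occurring in (A.2) has an outer coordinate.

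Suppose first that $\rho(\xi)\ge1$. Choose $p_2\in\{\ell_2+1,\ell_2+\frac32\}$ so that $p=(\xi_1,p_2)$ is mixed. By (A.3), $W_{\pm p}$ vanish at all points occurring in (A.2). So $\operatorname{Re}w_p$ and $\operatorname{Im}w_p$ belong to $\mathcal Y$. Since $W_p(\xi)\ne0$, one of them has a nonzero transform at $\xi$.

Suppose now that $\rho(\xi)\in\{0,\frac12\}$. Put $p=(\ell_1,\ell_2+\frac32)$ and

$$y=2\operatorname{Re}\big(\gamma\,(w_p-w_{p+s})\big),$$

where $\gamma\in\mathbb C\setminus\{0\}$ is to be chosen. Among the points of $\Gamma$ with no outer coordinate, the four functions $W_{\pm p}$ and $W_{\pm(p+s)}$ are nonzero exactly on the four distinct lines $\zeta_1=\pm\ell_1$ and $\zeta_1=\pm(\ell_1+\frac12)$, respectively. Hence $Y(\xi)\ne0$, and $Y=0$ at the points of $\Gamma$ with $\rho<0$. For $j\in\mathcal B$ we get

$$Y(j)=\gamma W_p(j),\qquad Y(j+s)=-\gamma W_{p+s}(j+s)=-Y(j).$$

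Only the last condition in (A.2) remains. It is trivial unless $j_1=\ell_1$. In that case (A.1) gives

$$X(j)\overline{Y(j)}=-\varepsilon\bar\gamma\,n_1\,G_1(\ell_1-\tfrac12)\,G_2(j_2-\tfrac12)\,\overline{E_2(j_2-p_2)} .$$

Both $G_2(\eta)$ and $E_2(\eta)$ are real multiples of $e^{-\pi\mathrm i\eta(n_2-1)/n_2}$, being transforms of real even vectors. So the right side is a real multiple of $\bar\gamma\kappa$, where $\kappa\ne0$ does not depend on $j_2$. Choosing $\gamma$ with $\operatorname{Re}((1+\mathrm i)\bar\gamma\kappa)=0$ gives $y\in\mathcal Y$.

*Step 4: the two images.* A real vector space is not a finite union of proper subspaces. So some $y\in\mathcal Y$ has $Y\ne0$ at all points of $\Gamma$ with $\rho\ge0$. Recall that $X\ne0$ at all other points of $\Gamma$. For small $\delta>0$, the images $x\pm\delta y$ are therefore positive and distinct, and their transforms have no zero on $\Gamma$. They have the same data by Step 2. A common rescaling puts their values in $(0,1)$. □
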